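\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\negl}{\mathsf{neg}(\kappa)}
\newcommand{\poly}{\mathsf{poly}(\kappa)}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Cur}{\mathsf{Cur}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\dig}{\mathrm{dig}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\AO}{\mathsf{AO}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\CDP}{\mathsf{CDP}}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ntn}{Notation}
\newtheorem{Ctn}{Construction}

\title{Computational Differential Privacy\\ under Adaptive Compromise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In Private Stream Aggregation (PSA), users perturb and encrypt their data so that an untrusted analyst can decrypt only the noisy sum. Valovich and Ald\`a showed that a secure PSA scheme turns a differentially private mechanism into a computationally differentially private one. Their reduction needs to know the compromised users before the noisy data are encrypted. We ask what happens if the analyst first reads the ciphertexts and then decides whom to compromise. The answer depends on the noise. Suppose that the errors are independent and identically distributed, and are either polynomially bounded or Skellam, binomial or discrete Gaussian of any variance. Then every PSA scheme that is secure against \emph{non-adaptive} compromise, and has a large enough plaintext space, gives computational differential privacy against \emph{adaptive} compromise. This holds for a whole time-series, without erasures or random oracles, and with exactly the parameters $(\epsilon,\delta)$ of a trusted curator. For general errors the statement is false. From indistinguishability obfuscation and Learning with Errors we construct an adaptively secure scheme and an error distribution with negligible privacy loss, such that the analyst recovers the data of an uncompromised user from a single time-step. If the obfuscated circuit is replaced by a black box, errors of any superpolynomial size suffice for the attack.
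\end{abstract}

\section{Introduction}

Large scale data analysis depends on individuals being able to contribute their records safely, and \emph{differential privacy} \cite{DMNS} has become the standard guarantee of this. In the centralised setting, a trusted curator computes a statistic and adds noise to it. In the \emph{distributed setting} there is no curator. Shi et al.\ \cite{Shi} replace her by a \emph{Private Stream Aggregation} (PSA) scheme. In every time-step, each of $n$ users adds a small error to her value and encrypts the result, and the analyst can decrypt the sum. The errors of any $\gamma n$ users are together large enough for privacy, so the other users may be compromised. The intended guarantee is \emph{computational} differential privacy \cite{MPRV}.

In this work we ask whether this guarantee survives if the analyst chooses the compromised users after seeing the ciphertexts. There is reason for concern. If the Skellam mechanism of \cite{VA} is run with target variance $\mu$, then on average at most $\mu/\gamma$ users have a non-zero error in a given time-step, however large $n$ is. An analyst who could find these few users would learn the exact sum. It is not evident that the security of a PSA scheme excludes all attacks of this kind. The security game compares two plaintext vectors chosen before encryption, and it promises nothing once a user at which they differ is compromised.\par\smallskip

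\noindent\textbf{Related Work.} The security notion of \cite{Shi}, Aggregator Obliviousness, permits adaptive compromise, and it is achieved in several later works \cite{BJL,ABG}. Valovich \cite{Val} introduced a non-adaptive version and obtained it from any key-homomorphic weak pseudo-random function. The reduction from either notion to computational differential privacy is due to Valovich and Ald\`a \cite{VA}. It samples the noisy sum of the uncompromised users, explains this sum under each of two adjacent databases, and lets a biased coin choose between the explanations. Hence it must know the uncompromised users when the challenge is encrypted. Guessing them succeeds with probability about $1/\binom{n}{\gamma n}$. Later analyses of distributed noise \cite{KLS,AKL} treat aggregation as an ideal functionality. A simulation proof is not available in our setting: by Nielsen's argument \cite{Nie}, a short key cannot explain a long stream of ciphertexts as arbitrary plaintexts.\par\smallskip

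\noindent\textbf{Contributions.} First, we show that adaptive compromise costs nothing in $(\epsilon,\delta)$ for polynomially bounded errors, and more generally for errors of polynomial \emph{roughness} (Definition \ref{def:rough}). Non-adaptive security of the scheme is enough. Our reduction guesses only two uncompromised users at a time. It makes the aggregate independent of the other users' errors, compensates by a polynomially bounded weight, and then removes the hidden errors from this weight one by one. A second argument shows that the choice of the coalition cannot steer the remaining noise into the event of probability $\delta$ on which privacy fails.

Second, we show that a condition on the noise is necessary. We construct a PSA scheme that is secure against adaptive compromise, together with independent and identically distributed errors that hide a user's bit almost perfectly, such that their composition reveals the bit. So the composition theorem of \cite{VA} does not extend in general to adversaries who compromise users after encryption, even for schemes designed to resist them. With a black box in place of obfuscation, the two results meet: polynomially bounded errors are always safe, and no larger bound has this property.\par\smallskip

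\noindent\textbf{Other Related Work.} Our question is one of \emph{selective opening}. Standard security implies a form of selective opening security for independent plaintexts, by a hybrid argument of Dwork et al.\ \cite{DNRS} that we also use. Fuchsbauer et al.\ \cite{FHKP} extended this to Markov chains and related dependency graphs. These results do not apply here, since revealing the sum makes all the errors dependent. Hofheinz and Rupp \cite{HR} and Hofheinz, Rao and Wichs \cite{HRW} gave counterexamples for public-key encryption of correlated plaintexts. The former use a decryption oracle, the latter differing-inputs obfuscation and a correlation intractable hash function. We take from them the idea of releasing a secret after a hash-selected set of ciphertexts has been opened, with error correction protecting standard security. In our counterexample the plaintexts are independent, and indistinguishability obfuscation suffices. For this we combine list decoding with correlation intractability, following Holmgren, Lombardi and Rothblum \cite{HLR}.

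\section{Preliminaries}

\begin{Ntn}
We write $[n]=\{1,\ldots,n\}$, and $[-B,B]$ is an interval of integers. The sum of $h$ independent samples of $\chi$ has distribution $\chi^{*h}$.
\end{Ntn}

\begin{Ntn}
The security parameter is $\kappa$. \emph{Efficient} means computable by randomised non-uniform circuits of size $\poly$. We write $a\approx b$ if $|a-b|\le\negl$, where $\negl$ denotes a negligible function. A \emph{test} is an efficient function with values in $[0,\poly]$.
\end{Ntn}

The expectations of a test in two indistinguishable experiments differ negligibly. Since adversaries are non-uniform, we may add up such differences over polynomially many hybrids.

\subsection{Problem statement}

There are $n=\poly$ users and $\lambda=\poly$ time-steps. In time-step $j$, user $i$ holds $d_{i,j}\in[-w,w]$, draws a fresh error $e_{i,j}\leftarrow\chi$ and encrypts $x_{i,j}=d_{i,j}+e_{i,j}$. At least $h=\lceil\gamma n\rceil$ users are never compromised. One of them, whom we call user $1$, is the target of the analyst. Adjacent databases differ only in the data of this user, by at most $S$ in each time-step. We compare the protocol with a curator who adds noise from
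\[\psi=\chi^{*h}.\]

\subsection{Definitions}

\subsubsection{Private Stream Aggregation.}

A PSA scheme \cite{Shi} consists of three efficient algorithms. $\mathsf{Setup}$ outputs public parameters, time-steps $t_1,\ldots,t_\lambda$ and keys $s_0,s_1,\ldots,s_n$. User $i$ encrypts $x\in[-m,m]$ as $\mathsf{PSAEnc}_{s_i}(t_j,x)$, where $\log m\le\poly$. Given the $n$ ciphertexts of a time-step, $\mathsf{PSADec}_{s_0}$ returns the sum of the plaintexts. As in \cite{VA}, the adversary in every game first receives the public parameters, the time-steps and the analyst's key $s_0$.

\begin{Def}[Aggregator Obliviousness \cite{Shi,Val}]
In the non-adaptive game, the adversary names $U\subseteq[n]$ and receives the keys of all users outside $U$. She may then request encryptions for users in $U$. For one time-step, in which she makes no other request, she submits two tuples indexed by $U$ with equal sums and receives the encryption of a random one of them. The scheme achieves $\AO2$ if no efficient adversary guesses which one with non-negligible advantage.

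In the adaptive game, the challenge consists of two vectors in $[-m,m]^n$ with equal sums. The adversary may request encryptions in the other time-steps. She may request keys at any time, but never the key of a user at which the two vectors differ. Security in this game is called $\AO1$.
\end{Def}

\subsubsection{Differential Privacy.}

The following is the usual guarantee for $\lambda$ adaptively chosen sum queries, with the known part of each answer subtracted.

\begin{Def}[Privacy of the curator]
In the game $\Cur_b$, for $j=1,\ldots,\lambda$ in turn, the adversary chooses $\Delta_j\in[-S,S]$ and receives $z_j=b\Delta_j+N_j$ with a fresh $N_j\leftarrow\psi$. Then she outputs a bit. We say that $\psi$ preserves $(\epsilon,\delta)$-$\DP$ if for all unbounded adversaries
\[\Pr[\Cur_0=1]\le e^\epsilon\cdot\Pr[\Cur_1=1]+\delta.\]
\end{Def}

\begin{Def}[Privacy under adaptive compromise]
In the game $\Real_b$ for a PSA scheme $\Sigma$ and an error distribution $\chi$, the adversary interleaves the following requests as she likes and then outputs a bit.
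\begin{description}
\item[Next time-step.] For the next $j\in[\lambda]$, she submits $d_{i,j}$ for $i\ge2$ and two values $d^{[0]}_{1,j},d^{[1]}_{1,j}$ with $\Delta_j:=d^{[1]}_{1,j}-d^{[0]}_{1,j}\in[-S,S]$. User $1$ takes $d^{[b]}_{1,j}$. All users perturb and encrypt their data. The adversary receives the ciphertexts and the aggregate $a_j=\sum_i x_{i,j}$.
\item[Compromise.] She names a user $i\neq1$ and receives $s_i$ together with all past and future errors and encryption coins of this user. She may do so at most $n-h$ times.
\end{description}
The pair $(\Sigma,\chi)$ preserves adaptive $(\epsilon,\delta)$-$\CDP$ if for all efficient adversaries
\[\Pr[\Real_0=1]\le e^\epsilon\cdot\Pr[\Real_1=1]+\delta+\negl.\]
\end{Def}

\begin{Rem}\label{rem:ideal}
An adversary who compromises $n-h$ users at the start can compute the curator's answers, so the curator's parameters are the best possible. Without the ciphertexts they would be attained for every $\chi$. Indeed, a simulator could add $n-h$ error sequences of its own to the curator's answers and hand them out in the order in which users are compromised.
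\end{Rem}

\begin{Def}[Roughness]\label{def:rough}
The roughness of a distribution $\chi$ on $[-B,B]$, $B\ge1$, is
\[\rho=B\cdot\sum_{x\in\mathbb Z}|\chi(x+1)-\chi(x)|.\]
\end{Def}

We always have $\rho\le2B$. If $\chi$ is unimodal, then $\rho=2B\max_x\chi(x)$. Consider a symmetric Skellam, centred binomial or discrete Gaussian distribution of variance $\mu$. Conditioning it on $[-B,B]$ for $B=\lceil\kappa(1+\sqrt\mu)\rceil$ changes it negligibly, and its largest probability is $O(1/(1+\sqrt\mu))$. Its roughness is therefore $O(\kappa)$ for every $\mu$.

\section{Main Result}

\begin{Thm}[$\DP$ and $\AO2$ give adaptive $\CDP$]\label{thm:pos}
Let $\chi$ be a distribution on $[-B,B]$ of roughness at most $\poly$. Let $\Sigma$ be a PSA scheme that achieves $\AO2$, with $m\ge w+4nB$. If $\chi^{*h}$ preserves $(\epsilon,\delta)$-$\DP$ and $e^\epsilon\le\poly$, then $(\Sigma,\chi)$ preserves adaptive $(\epsilon,\delta)$-$\CDP$.
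\end{Thm}

The condition on $m$ lengthens the plaintexts by at most $\log_2n+2$ bits. In particular, the Skellam mechanism of \cite{VA}, executed through the scheme of \cite{Val}, tolerates adaptive compromise in the standard model with no additional noise.

\begin{Thm}[$\DP$ and $\AO1$ do not suffice in general]\label{thm:neg}
Let $S=1$. In each of the two settings below, there are an efficiently samplable $\chi$ on $[-B,B]$ and a PSA scheme $\Sigma$ with $m\ge w+4nB$ such that $\Sigma$ achieves $\AO1$ and $\chi^{*h}$ preserves $(0,\negl)$-$\DP$, but an efficient adversary in $\Real_b$ finds $b$ with probability $1-\negl$ after one time-step.
\begin{enumerate}
\item[(a)] Indistinguishability obfuscation exists and Learning with Errors (LWE) is hard. Here $\gamma>0$ is an absolute constant, and $B\le2^{\kappa^c}$ for any prescribed constant $c>0$.
\item[(b)] One-way functions exist and $\mathsf{Setup}$ may publish a circuit as a black box. Here $\gamma=\Theta(1/\kappa)$, and $B\le B^*$ for any prescribed $B^*=\kappa^{\omega(1)}$.
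\end{enumerate}
\end{Thm}

We prove Theorem \ref{thm:pos} in Section \ref{sec:pos} and Theorem \ref{thm:neg} in Section \ref{sec:neg}. The proof of Theorem \ref{thm:pos} remains valid in setting (b), so in that setting the polynomial bound is sharp.

\section{From Secure PSA to Adaptive $\CDP$}\label{sec:pos}

We reduce security to pairs of users and derive two lemmas from it. The first identifies the likelihood ratio between the two databases, and the second controls its distribution.

\subsection{Security for pairs of users}

Call a scheme \emph{pair-secure} if the advantage in the $\AO2$ game is negligible whenever $U$ is a pair of users fixed before $\mathsf{Setup}$. Both $\AO1$ and $\AO2$ imply this. The next lemma uses a guessing argument familiar from the proofs for particular schemes \cite{Shi,BJL,ABG}.

\begin{Lem}[Two users suffice]\label{lem:pair}
Let $\Sigma$ be pair-secure.
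\begin{enumerate}
\item Fix users $i\ne i'$. Let an efficient adversary hold all other keys and submit, adaptively for each time-step, a left and a right pair of plaintexts for $i,i'$ with equal sums. Then encrypting all left pairs is indistinguishable from encrypting all right pairs.
\item $\Sigma$ achieves $\AO1$.
\end{enumerate}
\end{Lem}
\begin{proof}
The first claim is a hybrid argument over the time-steps.

For the second, transform the first challenge vector into the second by the following moves. Take one entry that is too large and one that is too small, and transfer value between them until one of them is correct. At most $n$ moves are needed. All entries stay in $[-m,m]$, and only users at which the challenge vectors differ are involved. The difference between the adversary's two acceptance probabilities is a sum over $\nu\in[n]$ and over pairs $\{i,i'\}$. Each term is the change that move $\nu$ causes in the probability of the event ``she accepts and move $\nu$ involves $i,i'$''. On this event she never requests $s_i$ or $s_{i'}$. A reduction holding all other keys can therefore decide the event, and each term is negligible.\qed
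\end{proof}

\subsection{Changing the data in one time-step}

Call a distribution $\chi$ on $[-B,B]$ \emph{simple} if $B\max_x\chi(x)\le\poly$, it is efficiently samplable, and the probabilities of $\chi$ and $\chi^{*h}$ are efficiently computable rational numbers. The following lemma is proved in the appendix.

\begin{Lem}[Approximation]\label{lem:approx}
Let $\chi$ on $[-B,B]$ have roughness at most $\poly$. For every polynomial $P\ge2$ there is a simple distribution on $[-2B,2B]$ within statistical distance $1/P$ of $\chi$.
\end{Lem}

Until the last paragraph of this section, we assume that $\chi$ is simple, that $m\ge w+2nB$ and that $\Sigma$ achieves $\AO2$. Fix an efficient adversary. By appending requests, we may assume that she uses all $\lambda$ time-steps and compromises exactly $n-h$ users. Let $U\ni1$ be the set of the remaining $h$ users. Her final view determines the \emph{residues}
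\[z_j=a_j-d^{[0]}_{1,j}-\sum_{i\ge2}d_{i,j}-\sum_{i\notin U}e_{i,j}.\]
In $\Real_b$ we have $z_j=b\Delta_j+\sum_{i\in U}e_{i,j}$.

Fix a time-step $j$. For each other time-step, fix which of her two values user $1$ takes. Let $G_b$ be the resulting game when she takes $d^{[b]}_{1,j}$ in time-step $j$. We define a third game $G_*$, which differs only in time-step $j$. There the challenger draws $e_{i,j}\leftarrow\chi$ for $i\ge2$, draws $\eta$ uniformly from
\[I=[-nB,nB]\cup(\Delta_j+[-nB,nB]),\]
and lets user $1$ encrypt
\begin{equation}\label{eq:res}
x_{1,j}=d^{[0]}_{1,j}+\eta-\sum_{i\ge2}e_{i,j}.
\end{equation}
This is a valid plaintext, since $|x_{1,j}|\le w+2nB$. In $G_*$, user $1$ cancels the errors of the other users, and $z_j=\eta-\sum_{i\notin U}e_{i,j}$.

\begin{Lem}[Change of measure]\label{lem:weight}
For $b\in\{0,1\}$ and every test $\Phi$ of the final view,
\[\E_{G_b}[\Phi]\approx\E_{G_*}\big[\Phi\cdot|I|\cdot\psi(z_j-b\Delta_j)\big].\]
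\end{Lem}
\begin{proof}
We write $e_i$ for $e_{i,j}$. In $G_b$, Equation \eqref{eq:res} holds with $\eta=b\Delta_j+\sum_{i\ge1}e_i\in I$. So $G_b$ and $G_*$ differ only in the distribution of $(\eta,e_2,\ldots,e_n)$, and we have the exact identity
\[\E_{G_b}[\Phi]=\E_{G_*}[\Phi\cdot W_1],\qquad W_1=|I|\cdot\chi\Big(\eta-b\Delta_j-\sum_{i\ge2}e_i\Big).\]
Draw fresh $e'_2,\ldots,e'_n\leftarrow\chi$, which are not used in the game. For $i\ge2$, obtain $W_i$ from $W_1$ by replacing $e_u$ with $e'_u$ for all $u\in U$ with $2\le u\le i$. Every $W_i$ is at most $2(2nB+1)\max_x\chi(x)\le\poly$.

We claim that $\E_{G_*}[\Phi W_{i-1}]\approx\E_{G_*}[\Phi W_i]$. The two weights agree unless $i\in U$. Apply the first part of Lemma \ref{lem:pair} to the users $1$ and $i$. The reduction draws $\eta$ and all errors and simulates $G_*$. In time-step $j$, its left pair is computed from $e_i$. Its right pair is computed with $e'_i$ in place of $e_i$, both in $x_{i,j}$ and in \eqref{eq:res}. The two pairs have equal sums. In all other time-steps its two pairs coincide. It outputs $0$ if the adversary asks to compromise $i$, and otherwise the value of $\Phi W_{i-1}$.

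If the left pairs are encrypted, the expected output is $\E_{G_*}[\Phi W_{i-1}\mathbf 1_{i\in U}]$. If the right pairs are encrypted, then exchanging the names of $e_i$ and $e'_i$ shows that it is $\E_{G_*}[\Phi W_i\mathbf 1_{i\in U}]$. This proves the claim.

Finally, $W_n=|I|\cdot\chi(z_j-b\Delta_j-\sum_{i\in U\setminus\{1\}}e'_i)$. The $e'_i$ are independent of the view, and averaging over them gives $|I|\cdot\psi(z_j-b\Delta_j)$.\qed
\end{proof}

\subsection{The choice of the coalition}

Lemma \ref{lem:weight} does not yet exclude that the adversary chooses $U$ so that the residues fall in the tails of $\psi$. For a set $V$ of users, put
\[R_j(V)=\Big(\Delta_l,\ \sum_{i\in V}e_{i,l}\Big)_{l\le j}.\]
A \emph{random core} of a set of users is a uniformly chosen subset of size $h$ that contains user $1$.

\begin{Lem}[No steering]\label{lem:select}
Let $U_j$ be a random core of the set of users who are uncompromised when time-step $j$ is requested. In $\Real_0$, the tuples $R_j(U)$ and $R_j(U_j)$ are computationally indistinguishable.
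\end{Lem}
\begin{proof}
Let $c$ be the number of users compromised before time-step $j$. For $0\le\nu\le n-h$, let $U^{(\nu)}$ be a random core of the users who remain after the first $\max\{\nu,c\}$ compromises. Then $U^{(0)}$ is distributed as $U_j$, and $U^{(n-h)}=U$. We compare $U^{(\nu-1)}$ and $U^{(\nu)}$ under a test $\Phi$. Only runs in which the $\nu$th compromise comes after time-step $j$ contribute to the difference.

Stop such a run when this request is made, before it is answered. Let $A$ be the current set of uncompromised users and let $i\in A$ be the user named. Draw a random core $V$ of $A\setminus\{i\}$ and an independent uniform $i'\in A\setminus\{1\}$. Let $\pi$ exchange $i$ and $i'$. Then $V$ is distributed as $U^{(\nu)}$. The set $\pi V$ is a random core of $A\setminus\{i'\}$, so on average over $i'$ it is distributed as $U^{(\nu-1)}$.

For fixed distinct users $u,u'$, let $E$ be the event that the run is stopped in this way with $(i,i')=(u,u')$. Apply the first part of Lemma \ref{lem:pair} to $u,u'$. The left pairs are the true plaintexts. The right pairs have the errors of $u$ and $u'$ exchanged in every time-step. The reduction outputs $\mathbf 1_E\Phi(R_j(V))$, computed from the unexchanged errors. It never needs $s_u$ or $s_{u'}$, since $E$ fails if either user is compromised earlier. The errors are independent and identically distributed, so with the right pairs its expected output equals that of $\mathbf 1_E\Phi(R_j(\pi V))$ in $\Real_0$. Hence
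\[\E[\mathbf 1_E\Phi(R_j(V))]\approx\E[\mathbf 1_E\Phi(R_j(\pi V))].\]
If $i=i'$, then $\pi V=V$. Summing over $u,u'$ and $\nu$ proves the lemma.\qed
\end{proof}

\subsection{Proof of adaptive $\CDP$}

Fix a polynomial $K\ge1$. We track the curator's likelihood ratio and give up once it exceeds $K$. For $u\in[0,K]\cup\{\infty\}$, where $u$ is real, let
\[\up(u,\Delta,z)=u\cdot\frac{\psi(z)}{\psi(z-\Delta)}.\]
We set this value to $\infty$ if $u=\infty$, if the denominator vanishes, or if the result exceeds $K$. Put
\[L_0=1,\qquad L_j=\up(L_{j-1},\Delta_j,z_j),\qquad F_\lambda(u)=\max\{0,1-e^\epsilon/u\},\]
with $F_\lambda(0)=0$ and $F_\lambda(\infty)=1$.

\begin{Lem}[Bound on the privacy loss]\label{lem:loss}
If $\psi$ preserves $(\epsilon,\delta)$-$\DP$, then
\[\E_{\Real_0}[F_\lambda(L_\lambda)]\le\delta+e^\epsilon/K+\negl.\]
\end{Lem}
\begin{proof}
Define backwards
\[F_{j-1}(u)=\max_{\Delta\in[-S,S]}\ \E_{z\leftarrow\psi}\big[F_j(\up(u,\Delta,z))\big].\]
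Every $F_j$ is non-decreasing with values in $[0,1]$.

We first bound $F_0(1)$. Let an adversary against the curator always choose a maximising $\Delta$, and let $P_b$ be the distribution of her transcript in $\Cur_b$. Then $F_0(1)=\E_{P_0}[F_\lambda(L_\lambda)]$. Whenever $L_\lambda$ is finite, it equals the ratio $P_0/P_1$ at the transcript. Therefore
\[F_0(1)=P_0[L_\lambda>e^\epsilon]-e^\epsilon P_1[e^\epsilon<L_\lambda<\infty]\le\delta+e^\epsilon P_1[L_\lambda=\infty].\]
Under $P_1$ no denominator vanishes, and the likelihood ratio is a non-negative supermartingale starting at $1$. It ever exceeds $K$ with probability at most $1/K$. Thus $F_0(1)\le\delta+e^\epsilon/K$.

Now consider $\Real_0$ and fix $j$. The values $L_{j-1},L_j$ are efficient functions of $R_j(U)$. Let $L'_{j-1},L'_j$ be the same functions of $R_j(U_j)$. We claim that
\begin{equation}\label{eq:step}
\E[F_j(L_j)]\approx\E[F_j(L'_j)]\le\E[F_{j-1}(L'_{j-1})]\approx\E[F_{j-1}(L_{j-1})].
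\end{equation}
The errors of time-step $j$ are independent of $U_j$, of $\Delta_1,\ldots,\Delta_j$ and of all earlier errors. Given these, their sum over $U_j$ has distribution $\psi$. This gives the inequality.

For the two approximations we use Lemma \ref{lem:select}. The function $F_j$ need not be efficient, but $F_j(L)=\int_0^1\mathbf 1[F_j(L)>\theta]\,d\theta$. The possible values of $L$ are $\infty$ and rational numbers of polynomial length. By monotonicity, each indicator is constant or compares $L$ with one such value, and so it is efficient. The same applies to $F_{j-1}$. Applying \eqref{eq:step} for $j=\lambda,\ldots,1$ completes the proof.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:pos}]
Let $o\in\{0,1\}$ be the adversary's output. For $0\le j\le\lambda$, define
\[\Phi_j=o\cdot(1-F_\lambda(L_\lambda))\cdot L_j\quad\text{if }L_\lambda<\infty,\qquad\Phi_j=0\quad\text{otherwise.}\]
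These are tests of the final view, bounded by $K$. They satisfy
\[o\le\Phi_0+F_\lambda(L_\lambda),\qquad\Phi_\lambda\le e^\epsilon o,\qquad\Phi_{j-1}\cdot\psi(z_j)=\Phi_j\cdot\psi(z_j-\Delta_j).\]
Let $H_j$ be the game in which user $1$ takes $d^{[1]}_{1,l}$ for $l\le j$ and $d^{[0]}_{1,l}$ for $l>j$. Then $H_{j-1}$ and $H_j$ are the games $G_0$ and $G_1$ for time-step $j$. Two applications of Lemma \ref{lem:weight} give
\begin{align*}
\E_{H_{j-1}}[\Phi_{j-1}]&\approx\E_{G_*}[\Phi_{j-1}\,|I|\,\psi(z_j)]\\
&=\E_{G_*}[\Phi_j\,|I|\,\psi(z_j-\Delta_j)]\approx\E_{H_j}[\Phi_j].
\end{align*}
Since $H_0=\Real_0$ and $H_\lambda=\Real_1$, Lemma \ref{lem:loss} yields
\begin{align*}
\Pr[\Real_0=1]&\le\E_{H_0}[\Phi_0]+\E_{H_0}[F_\lambda(L_\lambda)]\\
&\le e^\epsilon\Pr[\Real_1=1]+\delta+e^\epsilon/K+\negl.
\end{align*}

For a general $\chi$ of polynomial roughness, apply this to the simple distribution of Lemma \ref{lem:approx}. The replacement changes each of the games $\Cur_b$ and $\Real_b$ by at most $n\lambda/P$ in statistical distance. Hence
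\[\Pr[\Real_0=1]-e^\epsilon\Pr[\Real_1=1]-\delta\le\frac{e^\epsilon}{K}+\frac{2(1+e^\epsilon)n\lambda}{P}+\negl.\]
The polynomials $K$ and $P$ are arbitrary, so the left side is eventually below every inverse polynomial.\qed
\end{proof}

\section{A Secure PSA Scheme without Adaptive $\CDP$}\label{sec:neg}

For rough errors, the weight in Lemma \ref{lem:weight} can be superpolynomial. The aggregate can then act as a checksum of the users' errors. We give the analyst a circuit that verifies this checksum once she has compromised a set of users dictated by the ciphertexts. The verification tolerates a limited number of changed errors, which will keep the scheme pair-secure.

Throughout this section, $r\ge4$, $k=2r$, $h=8r$ and $n=hq\le\poly$ for an integer $q\ge2$, so that $\gamma=1/q$. Moreover, $p=\kappa^{\omega(1)}$ is a prime of polynomial length, $Q=p^3$, and $\kappa$ is sufficiently large.

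\subsection{The error distribution}

To sample from $\chi$, draw a uniform \emph{tag} $\xi\in\F_p$ and uniform $u_1,\ldots,u_k\in\{0,\ldots,p-1\}$, and output
\[e=\sum_{l=1}^k\big((\xi^l\bmod p)+p\,u_l\big)\cdot Q^{k-l},\]
with residues taken in $\{0,\ldots,p-1\}$. Thus $0\le e<B:=p^{6r}$. For an integer $x$, let $\dig_l(x)=\lfloor x/Q^{k-l}\rfloor\bmod p$. No carries occur in base $Q$ when we add a bit $b$ and at most $n$ errors $e_i$ with tags $\xi_i$. Hence, in $\F_p$,
\begin{equation}\label{eq:dig}
\dig_l\Big(b+\sum_ie_i\Big)=\sum_i\xi_i^l+b\cdot\mathbf 1_{l=k}.
\end{equation}
The proofs of the next two lemmas are in the appendix.

\begin{Lem}[Privacy of the mechanism]\label{lem:dp}
For $S=1$, the distribution $\chi^{*h}$ preserves $(0,\negl)$-$\DP$.
\end{Lem}

\subsection{A tolerant checksum}

For $\xi\in\F_p^n$, $y\in\F_p^k$ and $V\subseteq[n]$, let $\Chk(\xi,y,V)=1$ if both of the following conditions hold, and let it be $0$ otherwise.
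\begin{enumerate}
\item[(i)] The tags $\xi_i$ with $i\notin V$ are pairwise distinct.
\item[(ii)] There is a \emph{witness}: a vector $\zeta$ over the algebraic closure of $\F_p$ that differs from $\xi$ in at most $r$ positions, all of them in $V$, and satisfies $\sum_i\zeta_i^l=y_l$ for all $l\in[k]$.
\end{enumerate}
Condition (ii) can be decided as in set reconciliation \cite{MTZ}.

\begin{Lem}[Decoding]\label{lem:dec}
Given $(\xi,y)$, one can efficiently either determine that {\upshape(ii)} fails for every $V$, or compute a monic $A\in\F_p[Z]$ of degree at most $r$ with the following property. For every $V$, condition {\upshape(ii)} holds if and only if $A$ divides $\prod_{i\in V}(Z-\xi_i)$, and in that case some witness differs from $\xi$ in at most $\deg A$ positions.
\end{Lem}

Arrange the users in $h$ rows of length $q$. A word in $[q]^h$ selects one user from each row. We use an efficient code that maps each \emph{seed} $\sigma\in\{0,1\}^\ell$ to such a word, and we write $V_\sigma$ for the selected set. We require that $1\in V_\sigma$ for all $\sigma$. We also require an efficient algorithm that lists all seeds whose codewords agree with a given word in at least $h/128$ positions.

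We have two such codes. For every constant $\beta>0$, Guruswami and Indyk \cite{GI} give codes of constant rate over a constant alphabet that are efficiently list decodable from agreement on a $\beta$-fraction of the positions. Reed--Solomon codes of length at most $q$ and sufficiently small constant rate have the same decoding property \cite{Sud}. In both cases we pad the codewords with constant symbols, to adjust the length and to select user $1$.

\begin{Lem}[Few seeds are sensitive to two users]\label{lem:list}
There is an efficient algorithm $\List(\xi,y)$, which outputs polynomially many seeds, with the following property. Suppose that $\xi$ and $\xi'$ differ in at most two positions, both in $V_\sigma$, and that
\[\Chk(\xi,y,V_\sigma)=1,\qquad\Chk(\xi',y,V_\sigma)=0.\]
Then $\sigma\in\List(\xi,y)$.
\end{Lem}
\begin{proof}
Condition (i) holds for $\xi$ and hence for $\xi'$. So $\xi'$ has no witness. Let $A$ be the polynomial of Lemma \ref{lem:dec} for $(\xi,y)$. If $\deg A\le r-2$, the witness given by that lemma would also be a witness for $\xi'$. Thus $\deg A\ge r-1$.

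We form a set $J$ of users that depends only on $(\xi,y)$. Let $a$ be a root of $A$ of multiplicity $\mu_a$. At least $\mu_a$ users in $V_\sigma$ have tag $a$. If exactly $\mu_a$ users in $[n]$ have this tag, put them all in $J$. Otherwise put the first $\mu_a+1$ of them in $J$. By (i), at most one of these lies outside $V_\sigma$. Summing over the roots gives
\[|J|\le2r,\qquad|J\cap V_\sigma|\ge r-1.\]
Fewer than $r/4$ rows contain more than eight members of $J$, and each row contains only one member of $V_\sigma$. Cover the members of $J$ in the other rows by eight words. One of these words agrees with the codeword of $\sigma$ in at least $(3r/4-1)/8\ge r/16=h/128$ positions. The algorithm list decodes all eight words. If $A$ or $J$ cannot be formed, it outputs the empty list.\qed
\end{proof}

\subsection{The scheme}

An indistinguishability obfuscator \cite{BGI} preserves the function computed by a circuit, and its outputs on equivalent circuits of equal size are indistinguishable. We also need the following hash functions, defined in \cite{CCH} and constructed from LWE in \cite{PS}.

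\begin{Thm}[Somewhere statistical correlation intractability \cite{PS}]\label{thm:ci}
Assume that LWE is hard. There is a polynomial $\ell=\ell(\kappa)$ such that, for all polynomial bounds on input length and circuit size, there is an efficient keyed hash family $\mathsf H$ with $\ell$ output bits and the following property. For every circuit $f$ within these bounds and with $\ell$ output bits, one can sample keys that are indistinguishable from ordinary keys and for which, with probability $1-\negl$, no input $x$ satisfies $\mathsf H(x)=f(x)$.
\end{Thm}

Let $\mathsf G$ be a pseudo-random generator from $\kappa$ to $2\kappa$ bits. Let $\Sigma_0$ be any pair-secure PSA scheme with $m\ge w+4nB$. One-way functions suffice for both. For $\Sigma_0$, every two users share a key of a pseudo-random function, and in each time-step one of them adds and the other subtracts its value modulo $2mn+1$.

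\begin{Ctn}\label{ctn}
The scheme $\Sigma$ extends $\Sigma_0$ as follows.
\begin{description}
\item[Setup.] Draw a hash function $\mathsf H$, a uniform $\alpha\in\F_p^n$ and uniform tokens $\tau_1,\ldots,\tau_n\in\{0,1\}^\kappa$. Put $g_i=\mathsf G(\tau_i)$. Append $(\alpha_i,\tau_i)$ to $s_i$. Append to $s_0$ the function $\mathsf H$ and an obfuscation of the following circuit $\Pi$.
\begin{quote}
On input $v\in\F_p^n$, $y\in\F_p^k$ and strings $\tau'_1,\ldots,\tau'_n$, compute $V=V_{\mathsf H(v,y)}$. If $\mathsf G(\tau'_i)\ne g_i$ for some $i\notin V$, output $0$. Otherwise output $\Chk(v-\alpha,y,V)$.
\end{quote}
\item[PSAEnc.] Encrypt $x$ as in $\Sigma_0$. In the first time-step, user $i$ also sends $v_i=\dig_1(x)+\alpha_i\in\F_p$.
\item[PSADec.] Decrypt as in $\Sigma_0$.
\end{description}
The circuit is padded to the size of the largest circuit in the proof below. In setting {\upshape(b)}, $\mathsf H$ is a pseudo-random function, and $\mathsf H$ and $\Pi$ are available only through the black box.
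\end{Ctn}

\subsubsection{Security of the scheme.}

\begin{Lem}\label{lem:sec}
In setting {\upshape(a)}, and in setting {\upshape(b)} with $\ell=\omega(\log\kappa)$, the scheme $\Sigma$ achieves $\AO1$.
\end{Lem}
\begin{proof}
By Lemma \ref{lem:pair}, it suffices to consider the $\AO2$ game with a fixed pair $U=\{i,i'\}$. The tokens of these two users occur only through $g_i$ and $g_{i'}$. As in \cite{SW}, we replace $g_i$ and $g_{i'}$ by uniform strings. With probability $1-\negl$, these lie outside the range of $\mathsf G$, and then $\Pi$ outputs $0$ unless $U\subseteq V$.

Let $\alpha'$ be $\alpha$ with the entries in $U$ set to zero, and let $\Pi'$ be $\Pi$ with $\alpha'$ in place of $\alpha$. Let $f_1(v,y),\ldots,f_M(v,y)$ enumerate
\[\List(v-\alpha,y)\cup\List(v-\alpha',y),\]
padded with arbitrary seeds to a fixed length $M\le\poly$. These are circuits that do not depend on $\mathsf H$. By Lemma \ref{lem:list}, $\Pi$ and $\Pi'$ agree on every input with $\mathsf H(v,y)\notin\{f_1(v,y),\ldots,f_M(v,y)\}$. We show that $\Pi$ can be replaced by $\Pi'$. For this step we may fix $\alpha$.

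In setting (a), let $\Pi_\nu$ act as $\Pi'$ if $\mathsf H(v,y)\in\{f_1(v,y),\ldots,f_\nu(v,y)\}$, and as $\Pi$ otherwise. Then $\Pi_0$ is equivalent to $\Pi$, and $\Pi_M$ is equivalent to $\Pi'$. To pass from $\Pi_{\nu-1}$ to $\Pi_\nu$, switch to a hash key that avoids $f_\nu$, using Theorem \ref{thm:ci}. Under this key the two circuits are equivalent with probability $1-\negl$, so their obfuscations are indistinguishable. Then switch back to an ordinary key.

In setting (b), replace $\mathsf H$ by a random function. Each new query $(v,y)$ hashes into its list with probability at most $M2^{-\ell}=\negl$. Until this happens, the two black boxes give the same answers.

After the replacement, $\alpha_i$ and $\alpha_{i'}$ occur only in the ciphertexts of the first time-step. If this is the challenge time-step, each of them is used once, so $v_i$ and $v_{i'}$ are uniform and independent of everything else. Otherwise they mask known values, and a reduction can choose them itself. The game can thus be simulated from the corresponding game for $\Sigma_0$, which is pair-secure.\qed
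\end{proof}

\subsubsection{The attack.}

\begin{Lem}\label{lem:attack}
An efficient adversary finds $b$ in $\Real_b$ for $(\Sigma,\chi)$ with probability at least $1-n^2/p$, using only the first time-step.
\end{Lem}
\begin{proof}
She submits the values $0$ and $1$ for user $1$, and $0$ for all other users. She receives $v=(v_1,\ldots,v_n)$ and the aggregate $a_1$, and computes $y=(\dig_l(a_1))_{l\in[k]}$ and $V=V_{\mathsf H(v,y)}$. She compromises the $n-h$ users outside $V$, which is allowed because $1\in V$. With their tokens she evaluates $\Pi$. By \eqref{eq:dig}, $v-\alpha$ is the true tag vector $\xi$, so she obtains $\Chk(\xi,y,V)$.

If $b=0$, then $\xi$ itself is a witness. All tags are distinct with probability at least $1-n^2/p$, and then the result is $1$.

If $b=1$, then $y$ agrees with the power sums of $\xi$ in every coordinate except the $k$th. Suppose that a witness exists. The old and the new entries at the changed positions form two multisets of the same size, at most $r\le k-1$, with the same first $k-1$ power sums. Since $p>k$, Newton's identities show that the multisets are equal. Their $k$th power sums then agree too, a contradiction. So the result is $0$.\qed
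\end{proof}

\begin{proof}[of Theorem \ref{thm:neg}]
By Lemmas \ref{lem:dp}, \ref{lem:sec} and \ref{lem:attack}, it remains to choose the parameters.

For (a), take $\ell$ from Theorem \ref{thm:ci}, the code of \cite{GI} with constant $q$ and $h=\Theta(\ell)$, and a prime $p$ of $\kappa$ bits. Then $\log B\le\poly$. Running the whole construction with security parameter $\lceil\kappa^{c'}\rceil$, for a small enough constant $c'>0$, gives $B\le2^{\kappa^c}$.

For (b), let $r\le\log\kappa$ tend to infinity so slowly that $(2\kappa^r)^{6r}\le B^*$, and take a prime $p$ between $\kappa^r$ and $2\kappa^r$. Then $B\le B^*$. Take a Reed--Solomon code over $\F_q$, where $q$ is a power of two between $\kappa$ and $2\kappa$. Its seeds have $\ell=\Omega(r\log\kappa)=\omega(\log\kappa)$ bits.\qed
\end{proof}

\section{Conclusions}

We studied the composition of a secure PSA scheme with a differentially private mechanism when the analyst compromises users after seeing their ciphertexts. For errors of polynomial roughness, including those of the Skellam mechanism, the composition is as private as a trusted curator, and non-adaptive security of the scheme suffices. For general errors it can fail completely, although the scheme and the mechanism each withstand adaptive compromise on their own. Our counterexample is artificial and is not an attack on any proposed scheme.

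Two questions remain open. Lemma \ref{lem:select} uses that all users draw their errors from the same distribution, independently of their data, and we do not know whether this is necessary for polynomially bounded errors. Also, our counterexample in the standard model needs errors of size $2^{\kappa^c}$, so the threshold is proved to be exact only in the black-box setting.

\appendix

\section{Proofs of the Supporting Lemmas}

\begin{proof}[of Lemma \ref{lem:approx}]
We have $\rho\ge2B\max_x\chi(x)\ge2/3$. Let $g$ be the largest power of two not exceeding $\max\{1,B/(P\rho)\}$. Then $B/(2P\rho)\le g\le B$. Average $\chi$ over each block $\{cg,\ldots,cg+g-1\}$, $c\in\mathbb Z$. This changes $\chi$ in $L_1$-norm by at most
\[(g-1)\sum_x|\chi(x+1)-\chi(x)|\le1/P,\]
and so by at most $1/(2P)$ in statistical distance. At most $4P\rho+2$ blocks have positive probability, and they lie in $[-2B,2B]$. Round their probabilities to dyadic numbers of polynomial length, at a further cost of at most $1/(2P)$.

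The result is the distribution of $gX+Y$, where $X$ is polynomially bounded and given by a table, and $Y$ is independent and uniform on $\{0,\ldots,g-1\}$. It is efficiently samplable, and its largest probability is at most $1/g\le2P\rho/B$. The distribution of a sum of $h$ copies of $X$ is again a table of polynomial size. For $y\ge0$, inclusion and exclusion give
\[\Pr[Y_1+\cdots+Y_h=y]=g^{-h}\sum_{0\le c\le\min\{h,\,y/g\}}(-1)^c\binom hc\binom{y-cg+h-1}{h-1}.\]
Combining the two computes the $h$-fold convolution exactly and efficiently.\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:dp}]
Let $e_1,\ldots,e_h\leftarrow\chi$ have tags $\xi_i$ and auxiliary values $u_{i,l}$, and let $b\in\{0,1\}$. Write
\[\sum_i(\xi_i^l\bmod p)+b\cdot\mathbf 1_{l=k}=y_l+p\,c_l,\qquad0\le y_l<p,\quad0\le c_l\le h.\]
Then
\[b+\sum_ie_i=\sum_{l=1}^k\Big(y_l+p\Big(c_l+\sum_iu_{i,l}\Big)\Big)Q^{k-l}.\]
Each $u_{1,l}$ is uniform on $p$ consecutive integers and independent of the tags. So deleting all $c_l$ changes the distribution by at most $kh/p$.

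By Weil's bound \cite[Theorem 5.38]{LN}, every non-constant $f\in\F_p[Z]$ of degree at most $k<p$ satisfies $|\sum_{\xi\in\F_p}e^{2\pi\mathrm{i}f(\xi)/p}|\le(k-1)\sqrt p$. Since $h=4k$ and $k\le p^{1/4}$, every non-trivial Fourier coefficient of the distribution of $y\in\F_p^k$ is at most $(k/\sqrt p)^h\le p^{-k}$ in absolute value. By Parseval's identity and the Cauchy--Schwarz inequality, $y$ is within $p^{-k/2}$ of uniform.

Thus, for both values of $b$, the sum $b+\sum_ie_i$ is within $kh/p+p^{-k/2}=\negl$ of one and the same distribution. Hence $\psi$ is negligibly close to its shifts by $\pm1$, and a hybrid argument over the $\lambda$ time-steps proves the claim.\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:dec}]
Let $D(Z)=\prod_{i\in[n]}(Z-\xi_i)$. Since $k\le n$ and $k<p$, Newton's identities give a monic $Y\in\F_p[Z]$ of degree $n$ such that a vector $\zeta$ has the power sums $y_1,\ldots,y_k$ if and only if $\prod_i(Z-\zeta_i)-Y$ has degree less than $n-k$.

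Suppose that $\zeta$ arises from $\xi$ by replacing the roots of a monic polynomial $A$ with those of a monic $A'$ of the same degree. Then the condition on the power sums reads
\begin{equation}\label{eq:pade}
A'/A=Y/D+O(Z^{-k-1})
\end{equation}
as series in $1/Z$. At most one quotient of monic polynomials of equal degree at most $r$ satisfies \eqref{eq:pade}. Indeed, the difference of two such quotients has a numerator of degree at most $2r-k-1<0$.

Multiplying $A$ and $A'$ by a power of $Z$, we may take both degrees to be $r$. Then \eqref{eq:pade} says that $\deg(A'D-AY)<n+r-k$. This is a linear system over $\F_p$ in the coefficients of $A$ and $A'$. If it has no solution over $\F_p$, it has none over the algebraic closure, and (ii) fails for every $V$. Otherwise we reduce $A'/A$ to lowest terms and output $A$.

If a witness changes the positions in $E\subseteq V$, then by uniqueness $A$ divides $\prod_{i\in E}(Z-\xi_i)$. Conversely, if $A$ divides $\prod_{i\in V}(Z-\xi_i)$, then replacing the corresponding $\deg A$ tags in $V$ by the roots of $A'$ gives a witness.\qed
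\end{proof}

\end{document}
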